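# The computational limit of trimmed nonconvex-composite models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relax-and-split (RS) finds stationary points of relaxed nonconvex-composite models, and of their trimmed versions, at rates independent of the linear map. We ask what any efficient method can guarantee about the objective value. Our main result is that it is NP-hard to distinguish a subspace containing a vector with approximately any prescribed centered distribution of entries from a subspace in which *every* nonzero vector has nearly Gaussian entries.

We pair this result with a Gaussian version of RS that uses polylogarithmically many least squares solves. Together they give the exact approximation threshold of every continuous permutation-invariant objective over a ball, including every trimmed continuous loss. We also show that approximating the effect of trimming on a sample mean within any constant factor is NP-hard, which was known under the Small-Set Expansion Hypothesis. Finally, it is NP-hard to tell whether $\ell_1$ regression with a given design corrects 23.9% of errors or almost none.

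## 1 Introduction

Fitting a linear model to contaminated data often calls for a loss that is neither smooth nor convex, and for a rule that discards the worst observations. Zheng and Aravkin (2018) address both needs through *nonconvex-composite* problems and their *trimmed* extensions. With averages in place of sums, these are

$$\min_x\ \frac1m\sum_{i=1}^m h_{\theta_i}(A_ix+b_i)+g(x),\tag{1}$$

$$\min_{x,\ v\in\triangle_{\alpha m}}\ \frac1m\sum_{i=1}^m v_i\,h_{\theta_i}(A_ix+b_i)+g(x),\tag{2}$$

where $\triangle_{\alpha m}=\{v\in[0,1]^m:\sum v_i=\alpha m\}$ is the capped simplex. Here $A_i\in\mathbb R^{k\times n}$ for a fixed $k$, and the *type* $\theta_i$ belongs to a fixed finite set $\Theta$. RS and its trimmed variant reach stationary points of relaxations of these problems. This leaves open how good a solution can be computed.

Both losses depend on $w=Ax+b$ only through the empirical law $L(w)=\frac1m\sum_i\delta_{(\theta_i,w_i)}$. We take $g$ to be the indicator of a ball, which fixes the scale, and allow any objective of this kind:

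$$f^*=\min_x\ F(L(Ax+b))\quad\text{s.t.}\quad \|Ax+b\|\le1,\qquad \|w\|^2:=\frac1m\sum_i|w_i|^2.\tag{3}$$

The only assumption is that $F$ is weakly continuous on the set $\mathcal P$ of laws on $\Theta\times\mathbb R^k$ with second moment at most one.

### 1.1 Examples

**Example 1 (Trimmed fitting).** Problem (3) includes the phase retrieval loss $||z|-1|$, the semi-supervised loss $\log(1+e^{-|z|})$ and the Bellman residual $|\min\{z_1,z_2\}|$, with or without trimming.

**Example 2 (Sensitivity to trimming).** For centered points $a_1,\dots,a_m$, let

$$\rho_\alpha=\max_{v\in\triangle_{\alpha m}}\Big|\frac1m\sum_i v_ia_i\Big|.\tag{4}$$

Discarding a fraction $\alpha$ of the points can move their mean by $\rho_\alpha/(1-\alpha)$. A sample with small $\rho_\alpha$ is called *resilient* (Steinhardt et al., 2018). For whitened data, computing (4) is an instance of (3).

**Example 3 (Is trimming needed?).** Convex $\ell_1$ regression corrects every pattern of $s$ errors exactly when no nonzero $w\in\operatorname{Range}A$ has half of its $\ell_1$ norm on $s$ entries. One would like to test this before turning to (2).

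### 1.2 The Gaussian Limit for Nonconvex Composite Models

Write $d_p$ for the $p$-Wasserstein distance. Our main result concerns $k=1$ and a single type.

**Theorem 1.** *Let $\mu$ be a law on $\mathbb R$ with mean zero and variance one, let $1\le p<2$, and let $\varepsilon>0$. Given a rational matrix $A$ of full column rank whose columns sum to zero, it is NP-hard to distinguish the following cases.*

- *YES: some $w\in\operatorname{Range}A$ has $d_2(L(w),\mu)\le\varepsilon$.*
- *NO: for every nonzero $w\in\operatorname{Range}A$ there is $t\in(0,\|w\|]$ with $d_p(L(w/t),N(0,1))\le\varepsilon$.*

Informally, an efficient method can control the first two moments of the residuals, but not their shape. To make this exact, call $\gamma=(J,W)$ a *grouping* if $J$ is a random group label with finitely many values, each group has a type $\theta(J)$, and $W\in\mathbb R^k$ is square integrable. Let $M_J$ and $C_J$ be the mean and covariance of $W$ given $J$. With $G$ an independent standard Gaussian vector, define the law of $\gamma$ and its *Gaussian shadows* by

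$$\mathcal L\gamma=\operatorname{law}(\theta(J),W),\qquad \mathcal G_t\gamma=\operatorname{law}\big(\theta(J),\,M_J+tC_J^{1/2}G\big).$$

For $c\ge\min_{\mathcal P}F$, put

$$\Gamma(c)=\inf_{\eta>0}\ \sup\Big\{\min_{0\le t\le1}F(\mathcal G_t\gamma):\ \mathbb E|W|^2\le1,\ F(\mathcal L\gamma)\le c+\eta\Big\}.\tag{5}$$

**Theorem 2.** *Fix $F$, $c$ and $\varepsilon>0$.*

1. *There is a randomized algorithm that, whenever $f^*\le c$, finds a feasible point of value at most $\Gamma(c)+\varepsilon$ with probability at least $2/3$. It uses $(\log m)^{O(1)}$ least squares solves with $A$ and $m(\log m)^{O(1)}$ other operations. The implied constants do not depend on the instance.*
2. *It is NP-hard to distinguish $f^*\le c+\varepsilon$ from $f^*\ge\Gamma(c)-\varepsilon$, whenever $c+\varepsilon<\Gamma(c)-\varepsilon$.*

**Contributions.**

- We give a reduction whose NO instances produce a single Gaussian law in each direction. Earlier reductions produce mixtures of Gaussians, which is too weak for objectives such as (4).
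- We give a matching algorithm. It returns one short list of candidates that serves all objectives $F$.
- We derive NP-hardness with arbitrarily large constant gaps for Examples 2 and 3, and evaluate (5) for trimmed regression and semi-supervised classification.

### 1.3 Related Work

Raghavendra (2008) showed that one semidefinite relaxation is optimal for every constraint satisfaction problem, assuming the Unique Games Conjecture. Theorem 2 is a statement of the same kind for real linear models.

More closely related are the tight NP-hardness results of Guruswami et al. (2016) and Briët et al. (2015) for particular norms. They encode Smooth Label Cover in a subspace and apply the central limit theorem at each vertex. We use their subspace and adapt their decoding argument. In their reductions the variance can differ from vertex to vertex. An additive loss can often be analyzed one vertex at a time, so this does little harm. For (4) it is fatal. A Gaussian of variance $1/\alpha$ on a fraction $\alpha$ of the rows already gives the value $\sqrt{\alpha/2\pi}$, within an absolute constant of the largest possible value.

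Bhattiprolu, Guruswami, Lee and Ren (2024) discuss this obstacle: local reductions contain very sparse solutions. They overcome it for exact sparsity and leave the analytic versions open. Hardness for such problems has often rested on the Small-Set Expansion or Exponential Time Hypotheses (Barak et al., 2012). Hopkins and Li (2019) use the former for resilience. Tillmann and Pfetsch (2014) prove NP-hardness for the exact version of Example 3.

Our power-law weights are modeled on the series representation of stable laws (LePage et al., 1981). Embeddings of normed spaces were used in hardness proofs for operator norms by Bhattiprolu, Ghosh, Guruswami, Lee and Tulsiani (2023).

For a *random* matrix $A$, the laws $L(Ax)$ attainable by broad classes of algorithms are studied by Montanari and Zhou (2024) and Huang et al. (2026). We treat the worst case and all polynomial-time algorithms.

Finally, our algorithm combines matrix multiplicative weights (Arora and Kale, 2007) with an energy decrement argument (Frieze and Kannan, 1999). Karnin et al. (2012) use reweighting followed by Gaussian rounding for unsupervised support vector machines. The idea that one calibrated object can serve all losses appears in Gopalan et al. (2022).

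### 1.4 Road map

Section 2 fixes notation. Section 3 presents the reduction and Section 4 the algorithm. Section 5 combines them, and Section 6 gives applications. The longer proofs are in Appendices A and B.

## 2 Notation and Preliminaries

**Euclidean space.** We give $(\mathbb R^k)^m$ the inner product $\langle w,w'\rangle=\frac1m\sum_i w_i^\top w_i'$. Adjoints and traces of operators refer to it. The projector onto $\operatorname{Range}A$ is $P$, and applying it is one least squares solve. We assume $A\ne0$. The feasible residuals in (3) form a ball $\mathcal C$ in $b+\operatorname{Range}A$ with center $b-Pb$. Projection onto $\mathcal C$ is written $\Pi$.

**Laws.** Wasserstein distances use the metric $\mathbf 1[\theta\ne\theta']+|z-z'|$. The laws with second moment at most a given constant form a compact set on which $d_1$ metrizes weak convergence. Thus $F$ is uniformly continuous in $d_1$. A grouping is *rational* if it has finite support, rational values and rational probabilities.

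**Smooth Label Cover.** An instance is a regular graph on a vertex set $U$, with a map $\pi_{e,u}:[L]\to[L']$ for each edge $e$ and endpoint $u$. A labeling satisfies $e=\{u,u'\}$ if the labels of $u$ and $u'$ have the same image.

We use the following result of Guruswami et al. (2016), as stated in Briët et al. (2015, Theorem 2.1). For all $\zeta,\sigma>0$ there are constants $L,L'$, and a constant $D$ depending only on $\zeta$, such that it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges. The instances have three properties:

- two distinct labels of $u$ have the same image on at most a fraction $\sigma$ of the edges at $u$;
- every fiber of every $\pi_{e,u}$ has at most $D$ elements;
- any fraction $\kappa$ of the vertices spans at least a fraction $\kappa^2/2$ of the edges.

## 3 Hardness Analysis

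We prove a version of Theorem 1 with groups and offsets.

**Theorem 3.** *Let $\gamma$ be a rational grouping with $\bar v:=\mathbb E\operatorname{tr}C_J>0$, let $1\le p<2$, and let $\varepsilon>0$. It is NP-hard to distinguish the following cases.*

- *YES: some $w\in b+\operatorname{Range}A$ has $\|w\|^2\le\mathbb E|W|^2$ and $d_2(L(w),\mathcal L\gamma)\le\varepsilon$.*
- *NO: for every $w\in b+\operatorname{Range}A$ there is $t\ge0$, positive unless $w=b$, with*
$$d_p(L(w),\mathcal G_t\gamma)\le\varepsilon t,\qquad \mathbb E|M_J|^2+t^2\bar v\le\|w\|^2 .$$

*The matrix has full column rank and $\sum_iA_i=0$, and each $b_i$ is a value of $M_J$.*

Theorem 1 follows by taking a single group whose law is a rational, mean-zero approximation of $\mu$ in $d_2$, and replacing $t$ by $t\sqrt{\bar v}$.

### 3.1 Two Lemmas

The first lemma is a vector-valued, scale-free form of the soundness argument in Briët et al. (2015).

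**Lemma 4.** *For every $\kappa>0$ there is $L$ such that the following cases are NP-hard to distinguish, given a rational subspace $V\subset\mathbb R^{U\times[L]}$ with $|U|$ a power of two.*

- *YES: $V$ contains $x^*(u,\ell)=\mathbf 1[\ell=\ell^*(u)]$ for some labeling $\ell^*$.*
- *NO: for every Euclidean space $E$ and every $x\in V\otimes E$, all but a fraction $\kappa$ of the vertices satisfy*
$$\max_\ell|x(u,\ell)|^2\le\kappa\sum_\ell|x(u,\ell)|^2.\tag{6}$$

Lemma 4 says nothing about how the right side of (6) varies with $u$. We will average that quantity over many samples. Equal weights fail, because its distribution can have rare large values at exactly the sampling frequency. Power-law weights work for every distribution.

Let $1/\delta$ be a large integer and $\beta=\delta^3$. Choose $K=K(\delta)$ and positive rational weights $q_a$ with

$$\sum_{a\le K}q_a=1,\qquad \sum_{a>K}q_a\le\delta,\qquad \frac12\Big(\frac{a'}a\Big)^{1+\beta}\le\frac{q_a}{q_{a'}}\le2\Big(\frac{a'}a\Big)^{1+\beta},\tag{7}$$

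and with $\sqrt{q_a}$ rational for $a>K$. To obtain them, take $K$ large, normalize $a^{-1-\beta}$, and perturb each weight by a factor in $[4/5,5/4]$.

**Lemma 5.** *Let $Y\ge0$ be a nonzero function on a uniform probability space with $N$ points, and let $\bar K=K+2^{1+1/\beta}N/\delta^2$. There is $t>0$ with $t^2\le\mathbb EY\sum_{a\le\bar K}q_a$ such that $Y'=Y/t^2$ satisfies*

$$\sum_{a\le\bar K}\mathbb E\min\{q_aY',\delta^2\}=1,\qquad \sum_{a\le\bar K}\mathbb P(q_aY'>\delta^2)\le4\delta .$$

*For each fixed $r\in(1,2)$ and all small $\delta$, also $\sum_{a\le\bar K}\mathbb E[(q_aY')^{r/2};\,q_aY'>\delta^2]\le C_r\delta$.*

### 3.2 The Reduction

A row must average over many samples in the NO case, but read essentially one in the YES case. We let the label of a vertex $u$ select the sample. A true labeling selects one, while a vector satisfying (6) selects all of them in the right proportions. To keep the average from depending on $u$, we hide $u$ at a random position of a long tuple.

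Set $T=K^2$ and $\kappa=\min\{\delta/K,q_1,\dots,q_K\}$, and take $V$ from Lemma 4. Let $N=|U|^T$ and define $\bar K$ as in Lemma 5. The decision variable is $X\in V^{\otimes T}$, with entries $X(\mathbf u,\lambda)$ for $\mathbf u\in U^T$ and $\lambda\in[L]^T$. A row is specified by four independent choices:

1. A uniform position $i\in[T]$, a uniform vertex $u$, and tuples $\mathbf u^1,\dots,\mathbf u^K$ that have $u$ at position $i$ and independent uniform entries elsewhere.
2. Pairwise independent uniform tuples $\mathbf u^a\in U^T$ for $K<a\le\bar K$.
3. A selector $s:[L]\to[K]$ whose values are independent with law $(q_1,\dots,q_K)$.
4. A group $J$ and, given $J$, a $(1/\delta)$-wise independent family $\omega_{a,\lambda}$, each member having the conditional law of $W-M_J$.

The row has type $\theta(J)$ and value

$$w=M_J+\sum_{a,\lambda}c_{a,\lambda}\,\omega_{a,\lambda},\qquad c_{a,\lambda}=\begin{cases}\mathbf 1[s(\lambda_i)=a]\,X(\mathbf u^a,\lambda),&a\le K,\\ \sqrt{q_a}\,X(\mathbf u^a,\lambda),&a>K.\end{cases}\tag{8}$$

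The families in steps 2 and 4 have uniform sample spaces of polynomial size. For a prime-power alphabet, evaluate a random polynomial of constant degree over a large enough extension field and project linearly. For other fixed alphabets, take products. All remaining probabilities have polynomially bounded common denominator.

We list one row for each point of the resulting uniform sample space, and write $X$ in a rational basis of $V^{\otimes T}$. This is a deterministic polynomial-time reduction, and $L(w)$ is exactly the law of the type and value of a random row. The analysis is in Appendix A.

## 4 Convergence Analysis for Gaussian RS

RS alternates a least squares solve with a step that sees the loss but not $A$. We keep this division. The iterate is now a Gaussian vector $u+Yg$, where $u\in\mathcal C$, $Y:\mathbb R^r\to\operatorname{Range}A$ and $g\sim N(0,I_r)$. Its $i$th block has covariance $C_i=Y_iY_i^\top$. The auxiliary variable is a list of moments.

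Fix $\varepsilon$ with $1/\varepsilon$ an integer. Partition the pairs $(z,C)$, $C\succeq0$, into an *overflow* piece $\{|z|^2+\operatorname{tr}C>\varepsilon^{-2}\}$ and finitely many other pieces. On each other piece, $z$ varies by at most $\varepsilon$ and $C$ by at most $\varepsilon^2$ in trace norm. A *cell* is a type together with a piece, and $j(i)$ is the cell of $(\theta_i,u_i,C_i)$. For the iterate, and for a grouping whose groups are the cells, define

$$s(u,Y)_j=\frac1m\sum_{j(i)=j}\big(1,\ u_i,\ u_iu_i^\top+C_i\big),\qquad s(\gamma)_j=\mathbb E\big[\mathbf 1_{J=j}\,(1,\ W,\ WW^\top)\big].$$

For $\pi$ in a finite $\varepsilon$-net of $\mathcal P$, let $\mathcal K_\pi$ be the closure of

$$\{s(\gamma):\ \mathbb E|W|^2\le1,\ d_1(\mathcal L\gamma,\pi)\le\varepsilon\}.$$

This is a compact convex set of fixed dimension, and it does not depend on the instance.

In this section $1/\delta$ is an integer that is large in terms of $\varepsilon,k,\Theta$. Set $N=\lfloor4\delta^{-2}\ln(km)\rfloor+1$, $\ell=4N^2/\delta$ and $r=C_0N^2$, where $C_0=C_0(k,\delta)$ is a large integer.

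**Algorithm 1 (Gaussian RS).** For each $\pi$ in the net, call $\mathrm{Run}(\pi,\,b-Pb,\,9/\delta^2)$.

$\mathrm{Run}(\pi,u,\text{depth})$: for each $\sigma\in\{0,\delta,\dots,1\}$, set $S=0$ and repeat the following at most $N$ times.

1. Draw $\Xi$ with $r$ independent standard Gaussian columns. Set $Y_0=(I+S/2\ell)^\ell P\Xi$ and $Y=\sqrt\sigma\,Y_0/\|Y_0\|_{\rm HS}$.
2. Set $s=s(u,Y)$ and $s'=\operatorname{proj}_{\mathcal K_\pi}s$.
3. Take the first case that applies.
   - (a) If $|s'-s|\ge4\delta$, write $e=(s'-s)/|s'-s|=(e^0_j,\beta_j,Q_j)_j$. Let $\beta$ have blocks $\beta_{j(i)}$, and let $B$ be block diagonal with blocks $Q_{j(i)}$. Set $v=P(\beta+2Bu)/3$.
   - (b) If $\|YY^*\|_{\rm op}\ge4\delta$, let $v$ be a top unit eigenvector and set $B=-vv^*$.
   - (c) Otherwise draw $g$, output $\Pi(u+tYg)$ for $t\in\{0,\varepsilon,\dots,1\}$, and pass to the next $\sigma$.
4. If depth $>0$, call $\mathrm{Run}(\pi,\Pi(u\pm\delta v/3),\text{depth}-1)$ for both signs.
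5. Set $S\leftarrow S+\frac\delta2PBP$.

Step 2 can be read from a finite table after rounding $s$ by at most $\delta/2$, and the proof allows for this. We count real arithmetic operations. All tests have constant slack, so polynomial precision suffices on rational input.

**Theorem 6.** *Algorithm 1 outputs $(\log m)^{O(1)}$ points of $\mathcal C$, using $(\log m)^{O(1)}$ applications of $P$ and $m(\log m)^{O(1)}$ other operations. For each $w^*\in\mathcal C$, with probability at least $2/3$ there is a grouping $\gamma$ such that:*

- *$\mathbb E|W|^2\le1$ and $d_1(\mathcal L\gamma,L(w^*))\le2\varepsilon$;*
- *for every $t\in[0,1]$, some output $w$ has $d_1(L(w),\mathcal G_t\gamma)\le10\varepsilon$.*

The proof is in Appendix B.

## 5 Trimmed Nonconvex-Composite Models

Minimizing the loss in (2) over $v$ gives $F(L)=\int_0^\alpha Q_L(s)\,ds$, where $Q_L$ is the quantile function of $h_\theta(z)$ under $L$. Suppose that the losses are continuous and bounded below, and that $\alpha<1$. Weak convergence gives almost everywhere convergence of the quantile functions. They are uniformly bounded on $(0,\alpha]$ because $\mathcal P$ is tight. Hence $F$ is continuous, with no growth condition on the losses. For $\alpha=1$, the condition $h_\theta(z)=o(|z|^2)$ suffices by uniform integrability.

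**Proof of Theorem 2.** For part 1, choose $\eta$ so that the supremum in (5) is at most $\Gamma(c)+\varepsilon/3$. Apply Theorem 6 to an optimal $w^*$, at an accuracy for which its errors change $F$ by at most $\min\{\eta,\varepsilon/3\}$. Then $F(\mathcal L\gamma)\le c+\eta$, so some output has value at most $\Gamma(c)+2\varepsilon/3$. Evaluate $F$ on each output to within $\varepsilon/6$ and return the best. By compactness, a finite table indexed by rounded histograms suffices for this evaluation.

For part 2, choose $\gamma$ with $\mathbb E|W|^2\le1$, $F(\mathcal L\gamma)\le c+\varepsilon/3$ and $\min_{t\le1}F(\mathcal G_t\gamma)\ge\Gamma(c)-\varepsilon/3$. Shrink $W$ slightly and approximate within each group, so that $\gamma$ is rational with second moment $m_2<1$. For a large integer $z$, add a group of probability $(1-m_2)/(z^2-m_2)$ on which $W=\pm ze_1$ with equal probability.

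These changes move $\mathcal L\gamma$ and all $\mathcal G_t\gamma$, $t\le1$, arbitrarily little in $d_1$. Now $\mathbb E|W|^2=1$ and $\bar v>0$. In Theorem 3, the YES point is therefore feasible, and in the NO case every feasible point has $t\le1$. Uniform continuity of $F$ completes the proof. ∎

## 6 Machine Learning Applications

Let $\operatorname{top}_\alpha(L)$ be the integral of the quantile function of a real law $L$ over $[1-\alpha,1]$. It is positively homogeneous and 1-Lipschitz in $d_1$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### 6.1 Sensitivity to Trimming

For centered points with covariance at most $I$, Cauchy–Schwarz gives $\rho_\alpha\le\sqrt{\alpha(1-\alpha)}$. The value for a Gaussian population is $\varphi(\Phi^{-1}(\alpha))\sim\alpha\sqrt{2\ln(1/\alpha)}$.

**Corollary 7.** *Fix $\alpha\in(0,1)$ and a small $\varepsilon>0$. For centered points with covariance at most $I$, it is NP-hard to distinguish*

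$$\rho_\alpha\ge\sqrt{\alpha(1-\alpha)}-\varepsilon\qquad\text{from}\qquad\rho_\alpha\le\varphi(\Phi^{-1}(\alpha))+\varepsilon.$$

*In particular, maximizing a positive semidefinite quadratic form over the capped simplex is NP-hard to approximate within any constant factor.*

**Proof.** Apply Theorem 1 with accuracy $\varepsilon'$ to the standardized Bernoulli law with parameter $\alpha$, for which $\operatorname{top}_\alpha=\sqrt{\alpha(1-\alpha)}$. Replace the columns of $A$ by a rational orthogonal basis with norms in $[1-\varepsilon',1]$, and let $a_i$ be the rows. Then $\rho_\alpha=\max_{|x|\le1}\operatorname{top}_\alpha(L(Ax))$.

In the YES case this is at least $\sqrt{\alpha(1-\alpha)}-O(\varepsilon')$. In the NO case it is at most $\operatorname{top}_\alpha(N(0,1))+\varepsilon'$, since $t\le\|Ax\|\le1$. The ratio of the two values is unbounded as $\alpha\to0$. ∎

### 6.2 Robustness of $\ell_1$ Regression

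Let $\alpha^*=2-2\Phi(\sqrt{2\ln2})=0.2390\ldots$, so that $\operatorname{top}_{\alpha^*}(|G|)=\frac12\mathbb E|G|$. This is the error fraction that $\ell_1$ regression tolerates for tall Gaussian designs (Dwork et al., 2007).

**Corollary 8.** *For every small $\varepsilon>0$, it is NP-hard to distinguish designs for which $\ell_1$ regression corrects every pattern of $(\alpha^*-\varepsilon)m$ errors from designs for which it fails on some pattern of at most $\varepsilon m$ errors.*

**Proof.** Apply Theorem 1, at sufficient accuracy, to a symmetric three-point law with mass $1-\varepsilon/2$ at zero. In the YES case some $w$ has more than half of its $\ell_1$ norm on at most $\varepsilon m$ entries. In the NO case every nonzero $w$ has $\operatorname{top}_{\alpha^*-\varepsilon}(L(|w|))<\frac1{2m}\sum|w_i|$, because the inequality is scale invariant and strict for $|G|$. Now use the criterion of Example 3. ∎

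### 6.3 Trimmed Regression and Semi-Supervised Classification

**Proposition 9.**

1. *For the loss $|z|$ with a fraction $\eta<1/4$ trimmed, $(1-2\sqrt\eta)\sqrt\eta\le\Gamma(0)\le\sqrt\eta$.*
2. *For the untrimmed loss $h(z)=\log(1+e^{-R|z|})$ with $R>0$, the least value of $F$ is $h(1)$, and $\Gamma(h(1))=\mathbb Eh(G)$.*

**Proof.** For part 1, Cauchy–Schwarz gives $F(\mathcal G_0\gamma)\le\mathbb E|W|\le F(\mathcal L\gamma)+\sqrt\eta$. Conversely, take one group, with $W=\eta^{-1/2}$ with probability $\eta$ and $W=0$ otherwise. Each shadow is a Gaussian $Z$ with mean $\sqrt\eta$, and every Gaussian satisfies $(\mathbb EZ^2)^{1/2}\le2\mathbb E|Z|$. Its trimmed loss is therefore at least $(1-2\sqrt\eta)\mathbb E|Z|\ge(1-2\sqrt\eta)\sqrt\eta$.

For part 2, expanding the logarithm gives

$$\log(1+e^{-|z|})=\int_0^\infty e^{-z^2/4s}\,\frac{\sum_{n\ge1}(-1)^{n+1}e^{-n^2s}}{\sqrt{\pi s}}\,ds,$$

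with a positive weight. Thus $h$ is a strictly convex decreasing function of $z^2$. It follows that $F\ge h(1)$, and that $F(\mathcal L\gamma)\to h(1)$ forces $\mathbb E|W^2-1|\to0$. For $a>0$, the inequality $1+y\le e^y$ gives

$$\mathbb Ee^{-a(M+\sqrt CG)^2}=\frac{e^{-aM^2/(1+2aC)}}{\sqrt{1+2aC}}\le\frac1{\sqrt{1+2a(M^2+C)}}.$$

Hence $F(\mathcal G_1\gamma)\le\mathbb Eh\big((M_J^2+C_J)^{1/2}G\big)\to\mathbb Eh(G)$. A single group with $W=\pm1$ equally likely attains this value. ∎

In part 1, convex $\ell_1$ regression over the ball already achieves $\sqrt\eta$. When outliers are few, no efficient trimming method improves on this worst-case guarantee by more than a factor $1+O(\sqrt\eta)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In part 2, the optimum is of order $e^{-R}$, while the best efficient guarantee is of order $1/R$.

## 7 Discussion

Over a ball, the worst-case value attainable for a permutation-invariant objective is determined by groupwise means and covariances. A method that accesses the data matrix only through least squares solves attains it.

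The results have limits. Theorem 1 stops short of $p=2$, because $t$ can be much smaller than $\|w\|$. That endpoint would make it NP-hard to certify nearly Euclidean sections of $\ell_1$, and we do not prove it. Corollaries 7 and 8 concern checking a data set, not estimation when regularity is promised. Finally, the constants and the exponent of $\log m$ grow quickly as $\varepsilon\to0$, so Algorithm 1 is not a practical replacement for RS.

## Appendix A. Proofs of Section 3

**Proof of Lemma 4.** Take Smooth Label Cover with $\zeta=\kappa^4/64$, and then choose $\sigma$ with $\sigma(16D^2/\kappa)^2\le\kappa^2/4$. Define $V$ by

$$\sum_{\ell\in\pi_{e,u}^{-1}(j)}x(u,\ell)=\sum_{\ell\in\pi_{e,u'}^{-1}(j)}x(u',\ell)\qquad\text{for all }e=\{u,u'\},\ j\in[L'].$$

A satisfying labeling gives a point of $V$.

Now suppose that $x\in V\otimes E$ violates (6) on a set $U_0$ of density greater than $\kappa$. For $u\in U_0$, let $n_u^2=\sum_\ell|x(u,\ell)|^2>0$, and put

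$$B_u=\{\ell:|x(u,\ell)|\ge\sqrt\kappa\,n_u/2\},\qquad B'_u=\{\ell:|x(u,\ell)|\ge\sqrt\kappa\,n_u/4D\}.$$

Then $1\le|B_u|\le4/\kappa$ and $|B_u'|\le16D^2/\kappa$. The set $U_0$ spans at least a fraction $\kappa^2/2$ of the edges. By smoothness and a union bound, at least a fraction $\kappa^2/4$ of all edges lie in $U_0$ and have $\pi_{e,u}$ injective on $B_u'$ at both endpoints.

Take such an edge, with $n_u\ge n_{u'}$, and a label $\ell$ with $|x(u,\ell)|>\sqrt\kappa\,n_u$. The other labels in its fiber lie outside $B'_u$, so the fiber sum has norm at least $\frac34\sqrt\kappa\,n_u$. In the corresponding fiber at $u'$, the labels outside $B'_{u'}$ contribute at most $\frac14\sqrt\kappa\,n_u$, and at most one label lies in $B'_{u'}$. Such a label must exist, and its entry has norm at least $\frac12\sqrt\kappa\,n_u\ge\frac12\sqrt\kappa\,n_{u'}$. It therefore belongs to $B_{u'}$.

Labeling each $u\in U_0$ uniformly from $B_u$ now satisfies an expected fraction at least $(\kappa^2/4)(\kappa/4)^2=\zeta$ of the edges. This is impossible in the NO case.

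Finally, duplicate some vertices once, together with their coordinates, to make $|U|$ a power of two. This at most doubles the exceptional fraction, so it suffices to start from $\kappa/2$. ∎

**Proof of Lemma 5.** Let $\psi(y)=\sum_{a\le\bar K}\min\{q_ay,\delta^2\}$. The function $t\mapsto\mathbb E\psi(Y/t^2)$ is continuous. It tends to zero as $t\to\infty$, and to at least $\bar K\delta^2/N>1$ as $t\to0$. Choose $t$ where it equals one. The bound on $t^2$ follows from $\psi(y)\le y\sum q_a$.

For a value $y$ of $Y'$, let $n=n(y)$ be the largest $a\le\bar K$ with $q_ay>\delta^2$, or zero if there is none. Suppose $n\ge1$. By (7), each $a\le n$ contributes at least $\delta^2/2$ to $\psi(y)$. Since $\psi(y)\le N$, we get $n\le2N/\delta^2$, and so $\bar K\ge2^{1/\beta}n$. The terms with $a\ge n$ then give

$$\psi(y)\ge\frac{\delta^2}2\sum_{a=n}^{\bar K}\Big(\frac na\Big)^{1+\beta}\ge\frac{\delta^2n}{2\beta}\Big(1-\Big(\frac n{\bar K}\Big)^\beta\Big)\ge\frac n{4\delta}.$$

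Thus $\mathbb E\,n(Y')\le4\delta$, which proves the probability bound.

Since $q_{n+1}y\le\delta^2$, (7) also gives $q_ay\le2\delta^2(2n/a)^{1+\beta}$ for $a\le n$. For small $\delta$ we have $(1+\beta)r/2\le(r+2)/4<1$. Hence $\sum_{a\le n}(q_ay)^{r/2}\le C'_rn$, and taking expectations proves the last claim. ∎

**Proof of Theorem 3.** Write

$$Y(\mathbf u)=\sum_\lambda X(\mathbf u,\lambda)^2,\qquad Y_a=Y(\mathbf u^a),\qquad S=\sum_{a,\lambda}c_{a,\lambda}^2,\qquad Q=\sum_{a\le\bar K}q_a\le1+\delta.$$

The average of $S$ over the selector is $\sum q_aY_a$. Each $\mathbf u^a$ is uniform, and the $\omega_{a,\lambda}$ are centered and pairwise independent given $J$. Therefore

$$\|w\|^2=\mathbb E|M_J|^2+\bar v\,Q\,\mathbb EY.\tag{9}$$

In particular $A$ has full column rank. Centering gives $\sum A_i=0$.

*Completeness.* Take $X=(1-\delta)(x^*)^{\otimes T}$. All tuples with $a\le K$ have the label $\ell^*(u)$ at position $i$. So exactly one coefficient with $a\le K$ is nonzero: the one with $a=s(\ell^*(u))$ and $\lambda=\ell^*(\mathbf u^a)$. This index is independent of step 4, so $(\theta(J),M_J+\omega_{a,\lambda})$ has law $\mathcal L\gamma$.

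The terms with $a>K$ have total second moment at most $\delta\bar v$. Hence $d_2(L(w),\mathcal L\gamma)\le(\delta+\sqrt\delta)\sqrt{\bar v}$. By (9) and $(1-\delta)^2Q\le1$, we also have $\|w\|^2\le\mathbb E|W|^2$.

*Soundness.* For $X=0$ take $t=0$. Otherwise take $t$ from Lemma 5. By (9), it satisfies the required second moment bound. Replace $X$ by $X/t$. It remains to show that, given $J$, the law of $\xi=\sum c_{a,\lambda}\omega_{a,\lambda}$ tends to $N(0,C_J)$ in $d_p$ as $\delta\to0$, uniformly over NO instances and $X$.

*Step 1: the weighted average concentrates.* Let $Z=\sum_a\min\{q_aY_a,\delta^2\}$, so that $\mathbb EZ=1$. Given $(i,u)$, its terms are pairwise independent and lie in $[0,\delta^2]$. Hence $\mathbb E\operatorname{Var}(Z\mid i,u)\le\delta^2$.

Up to an additive constant, $\mathbb E[Z\mid i,u]$ equals $\mathbb E[H(\mathbf u)\mid\mathbf u_i=u]$, where

$$H=\sum_{a\le K}\min\{q_aY,\delta^2\}\le K\delta^2.$$

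The $T$ functions $\mathbb E[H\mid\mathbf u_i]-\mathbb EH$ are projections of $H$ onto mutually orthogonal subspaces of $L^2(U^T)$. Their average squared norm is therefore at most $K^2\delta^4/T=\delta^4$. We conclude that $\operatorname{Var}Z\le2\delta^2$.

*Step 2: the selector reproduces this average.* For $a\le K$, put $Y_{a,\ell}=\sum_{\lambda:\lambda_i=\ell}X(\mathbf u^a,\lambda)^2$. Fixing $i$ and the entries of $\mathbf u^a$ outside position $i$ leaves a slice of $X$ in $V\otimes\mathbb R^{[L]^{T-1}}$, and $u$ is still uniform. By Lemma 4, $\max_\ell Y_{a,\ell}\le\kappa Y_a$ except with probability $\kappa$.

Let $\mathcal E$ be the event that this inequality holds for all $a\le K$, and that $q_aY_a\le\delta^2$ for all $a\le\bar K$. It depends only on steps 1 and 2 of the construction, and

$$\mathbb P(\mathcal E^c)\le K\kappa+4\delta\le5\delta.$$

On $\mathcal E$ we have $Y_{a,\ell}\le\kappa Y_a\le q_aY_a\le\delta^2$, so all coefficients satisfy $|c_{a,\lambda}|\le\delta$. Moreover,

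$$S=\sum_\ell Y_{s(\ell),\ell}+\sum_{a>K}q_aY_a.$$

The values $s(\ell)$ are independent. On $\mathcal E$, therefore, $S$ has conditional mean $Z$ and conditional variance at most $\delta^2Z$. With Step 1 this gives $\mathbb E[(S-1)^2;\mathcal E]\le3\delta^2$. Hence, with probability at least $1-8\delta$,

$$\max|c_{a,\lambda}|\le\delta\quad\text{and}\quad|S-1|\le\sqrt\delta.\tag{10}$$

*Step 3: weak convergence.* Fix $J$ and coefficients satisfying (10). The moments of $\xi$ of order at most $1/\delta$ are the same as under full independence. In that case the covariance is $SC_J$, and each fixed cumulant of order at least three is $O(\delta)$. The method of moments gives weak convergence to $N(0,C_J)$ along any sequence of such coefficients with $\delta\to0$. The convergence is thus uniform, and it survives averaging over the coefficients.

*Step 4: tails.* Fix $r\in(p,2)$. Apply Jensen's inequality first to the $\omega_{a,\lambda}$ and then to the selector, and use subadditivity of $y^{r/2}$:

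$$\mathbb E[|\xi|^r\mid J]\le C\,\mathbb E\Big(\sum_aq_aY_a\Big)^{r/2}\le C\Big(\mathbb EZ^{r/2}+\sum_a\mathbb E\big[(q_aY_a)^{r/2};\,q_aY_a>\delta^2\big]\Big).$$

Here $C$ depends only on $\gamma$. By Lemma 5, the right side is at most $C(1+C_r\delta)$. Weak convergence with bounded $r$th moments implies convergence in $d_p$. Choose $\delta$ small and undo the scaling by $t$. ∎

## Appendix B. Proofs of Section 4

**Proof of Theorem 6.** The recursion has constant depth and branching $O(\log m)$. Applying $S$ to a vector in $\operatorname{Range}A$ costs one application of $P$ and $O(mN)$ other operations. Case (b) requires only an $r\times r$ eigenproblem. This gives the stated costs. In cases (a) and (b), $\|v\|\le1$ and $\|B\|_{\rm op}\le1$.

*Step 1: the sketch is accurate.* Regard $S$ as an operator on $\operatorname{Range}A$. Let $\rho$ and $\rho'$ be $e^S$ and $(I+S/2\ell)^{2\ell}$, each normalized to trace one. Since $\|S\|_{\rm op}\le N$, their eigenvalues agree within a factor $e^{N^2/2\ell}=e^{\delta/8}$. They therefore differ by at most $\delta/4$ in trace norm.

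We can write $YY^*=\sigma\hat\rho/\operatorname{tr}\hat\rho$, where $\hat\rho$ is the empirical second moment of $r$ independent $N(0,\rho')$ vectors. A centered Gaussian vector satisfies $\mathbb E|\xi|^4\le3(\mathbb E|\xi|^2)^2$. Hence $\mathbb E\|\hat\rho-\rho'\|_{\rm HS}\le\sqrt{3/r}$, and the $i$th diagonal block has expected error at most $\sqrt{3k/r}\operatorname{tr}\rho'_{ii}$ in trace norm.

Let $\Delta$ be the supremum of $|\operatorname{tr}B(\hat\rho-\rho')|$ over symmetric contractions $B$ that are block diagonal or of rank one. Then $\mathbb E\Delta\le2\sqrt{3k/r}$ and $|\operatorname{tr}\hat\rho-1|\le\Delta$. If $\Delta\le\delta/8$, all such $B$ satisfy

$$|\operatorname{tr}B(YY^*-\sigma\rho)|\le\delta/2.\tag{11}$$

Given the past, (11) fails with probability at most $16\sqrt{3k/r}/\delta$. For large $C_0$, it holds with probability at least $9/10$ throughout any adaptively chosen path of at most $N(9/\delta^2+1)$ iterations.

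*Step 2: some path reaches case (c).* Choose $\pi$ within $\varepsilon$ of $L(w^*)$. In a call with center $u$, put $z=w^*-u$. Initially $\|z\|\le1$. Follow a value of $\sigma$ with $|\sigma-\|z\|^2|\le\delta/2$.

At the first iteration with $|\langle v,z\rangle|>\delta/3$, follow the recursive call with the sign of $\langle v,z\rangle$. Since $\Pi$ is nonexpansive, this decreases $\|z\|^2$ by more than $\delta^2/9$. Such a move occurs fewer than $9/\delta^2$ times, so the depth limit never prevents one.

Suppose that a call on this path completes $N$ iterations with neither a move nor an output. In case (a), consider the grouping $\gamma^*=(j(i),w_i^*)$ with $i$ uniform. Its statistic lies in $\mathcal K_\pi$, so

$$3\delta\le\langle e,s(\gamma^*)-s\rangle=3\langle v,z\rangle+\langle z,Bz\rangle-\operatorname{tr}BYY^*.$$

Thus $\langle z,Bz\rangle-\operatorname{tr}BYY^*\ge2\delta$. In case (b), the same quantity is at least $4\delta-\delta^2/9\ge2\delta$.

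Let $\hat z\in\operatorname{Range}A$ be a unit vector with $z=\|z\|\hat z$. By (11) and the choice of $\sigma\le1$, every iteration $n$ satisfies

$$\langle\hat z,B_n\hat z\rangle-\operatorname{tr}B_n\rho_n\ge\delta.\tag{12}$$

Put $\eta=\delta/2$. The Golden–Thompson inequality and $e^y\le1+y+y^2$ for $|y|\le1$ give, for the final $S$,

$$\eta\sum_n\langle\hat z,B_n\hat z\rangle\le\ln\operatorname{tr}e^S\le\ln(km)+\eta\sum_n\operatorname{tr}B_n\rho_n+N\eta^2.$$

With (12), this yields $N\le4\delta^{-2}\ln(km)$, a contradiction. So the path reaches case (c).

*Step 3: the outputs are shadows.* In case (c) we have $\|YY^*\|_{\rm op}<4\delta$. There is also a grouping $\gamma$ with $\mathbb E|W|^2\le1$, $d_1(\mathcal L\gamma,\pi)\le\varepsilon$ and $|s(\gamma)-s|<5\delta$. Below, $o(1)$ refers to $\delta\to0$ with $\varepsilon$ fixed, uniformly over instances.

First, $\mathbb E\|u+tYg\|^2\le1+o(1)$ by closeness of the statistics, and

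$$\operatorname{Var}\|u+tYg\|^2\le4\langle u,YY^*u\rangle+2\|YY^*\|_{\rm HS}^2\le24\delta.$$

The projection $\Pi$ moves a point $w$ of $b+\operatorname{Range}A$ by at most $(\|w\|^2-1)_+^{1/2}$. Its effect is therefore $o(1)$ in probability.

Next, the expectation of $L(u+tYg)$ is

$$\bar L_t=\frac1m\sum_i\delta_{\theta_i}\otimes N(u_i,t^2C_i).$$

The integral of a 1-Lipschitz function against $L(u+tYg)$ is $\|Y\|_{\rm op}$-Lipschitz in $g$. By the Gaussian Poincaré inequality, its variance is at most $4\delta$. By compactness, finitely many such functions determine $d_1$ to within $\varepsilon$ on laws of second moment at most two. Thus $d_1(L(u+tYg),\bar L_t)\le\varepsilon+o(1)$ with probability $1-o(1)$.

Finally, let $\gamma'=(j(i),u_i+C_i^{1/2}G)$ with $i$ uniform. Its statistic is $s$, and its second moment is at most two. In a non-overflow cell, its mean is within $\varepsilon$ of each $u_i$, and its covariance is within $2\varepsilon^2$ of each $C_i$ in trace norm. We use the Powers–Størmer inequality

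$$\|C^{1/2}-C'^{1/2}\|_{\rm HS}^2\le\|C-C'\|_{\rm tr}.$$

It shows that coupling $\bar L_t$ and $\mathcal G_t\gamma'$ through a common $G$ costs at most $3\varepsilon$ on these cells. The overflow cells have mass at most $2\varepsilon^2$, and cost at most $4\varepsilon$ by Cauchy–Schwarz. Hence $d_1(\bar L_t,\mathcal G_t\gamma')\le7\varepsilon$.

We also have $d_1(\mathcal G_t\gamma',\mathcal G_t\gamma)=o(1)$. Indeed, cells of small mass contribute little by Cauchy–Schwarz, and on the other cells the mean and covariance are uniformly continuous functions of the statistic.

For small $\delta$, with probability at least $9/10$, all $1/\varepsilon+1$ outputs are therefore within $9\varepsilon$ of the corresponding shadows of $\gamma$. Since $d_1(\mathcal G_t\gamma,\mathcal G_{t'}\gamma)\le|t-t'|$, the theorem follows. ∎
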